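# How Many Samples Does Q-Learning Need? The Exact Constant and Optimal Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider synchronous Q-learning in a $\gamma$-discounted Markov decision process (MDP) with $S$ states, $A\ge2$ actions and effective horizon $H=1/(1-\gamma)$. Li, Cai, Chen, Wei and Chi showed that entrywise accuracy $\varepsilon$ takes $H^4/\varepsilon^2$ iterations, up to constants and logarithmic factors. We determine the leading term exactly. As $H\to\infty$, on large but subexponential state spaces, optimally tuned Q-learning needs
$$(\kappa+o(1))\,\frac{H^4\log A}{\varepsilon^2}$$
iterations in the worst case. Here $\kappa\in(1.10,1.13)$ is defined by an explicit differential equation, which also gives learning rates that attain the limit. The upper bound is non-asymptotic and covers every $\varepsilon\le H$. The lower bound covers all learning rates in $[0,1]$, even rates chosen after seeing the MDP and all the samples.

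**Keywords:** Q-learning, sample complexity, exact constant, learning rates, over-estimation

## 1 Introduction

Q-learning (Watkins and Dayan, 1992) is the standard model-free method for estimating an optimal Q-function. Its finite-sample theory is most complete in the synchronous setting, where each iteration draws one fresh transition from every state-action pair. There, Li et al. (2024, Theorem 2) proved that
$$T\ \ge\ C\,\frac{H^4}{\varepsilon^2}\,\log^4 T\,\log\frac{SAT}{\delta}$$
iterations give $\ell_\infty$ error at most $\varepsilon\le1$ with probability $1-\delta$. They also showed that the power $H^4$ is necessary for constant and rescaled linear learning rates, and left other rates open. The minimax power is $H^3$ (Azar et al., 2013), and the extra factor comes from over-estimation.

These results identify an exponent. They do not say how large the over-estimation can be, and they cannot rank learning rates that share the exponent. We address two questions.

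> *What is the exact worst-case sample complexity of Q-learning?*
> *Which learning rates attain it?*

| result | learning rates | iterations, divided by $H^4/\varepsilon^2$ |
|---|---|---|
| Wainwright (2019a), upper | rescaled linear | $\widetilde O(H)$ |
| Li et al. (2024), upper | constant, rescaled linear | $C\log^4T\,\log(SAT/\delta)$ |
| Li et al. (2024), lower | constant, rescaled linear | $c/\log^2T$ |
| **Theorem 1, upper** | the rates (3) | $(\kappa+o(1))\log A$ |
| **Theorem 2, lower** | arbitrary | $(\kappa-o(1))\log A$ |

*Table 1. Bounds for synchronous Q-learning. The last two rows refer to the regime of Corollary 1. Each iteration uses $SA$ samples.*

### 1.1 Main contributions

- **An upper bound with the exact constant.** Theorem 1 gives explicit learning rates and a finite-sample guarantee with leading constant $\kappa$.
- **A matching lower bound.** Theorem 2 shows that $\kappa$ cannot be lowered for any $A\ge2$. One MDP defeats all learning rates at once, including data-dependent ones.
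- **A simple, nearly optimal choice.** The rates $\eta_t\approx4H/(3t)$ do not depend on $T$ and achieve the constant $32/27$. This is within 8% of $\kappa$.

### 1.2 Related works

**Finite-sample guarantees.** Earlier bounds are due to Even-Dar and Mansour (2003), Wainwright (2019a) and Chen et al. (2020). The closest work is Li et al. (2024), whose bound is the one reported in the recent monograph of Chen et al. (2026). Later work treats rates that decay to zero (Bonnerjee et al., 2026) and Markovian samples (Peng, 2026). Variance reduction attains the power $H^3$ by changing the algorithm (Wainwright, 2019b). We know of no earlier exact worst-case constant for Q-learning.

**Over-estimation.** The bias caused by the maximum was described by Thrun and Schwartz (1993) and van Hasselt (2010). Zhang et al. (2024) showed that it can scale as the square root of a constant learning rate.

**Sources of our techniques.** Exponential-moment recursions for stochastic approximation appear in Wainwright (2019a) and Chen et al. (2025). Our quadratic potential refines the total-variance argument of Azar et al. (2013). From Li et al. (2024) we take the use of tied actions and of a helper state that detects slow learning. Choosing the best of exponentially many independent sums is the mechanism of the random energy model (Derrida, 1981). Our control of its side effects is a selection-bias bound in the spirit of Russo and Zou (2016).

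## 2 Background and algorithms

**Discounted MDPs.** A finite MDP has a transition kernel $P$, rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. We write $x=(s,a)$. The optimal functions satisfy $Q^\star=r+\gamma PV^\star$ and $V^\star(s)=\max_aQ^\star(s,a)$, and take values in $[0,H]$.

**Synchronous Q-learning.** The samples $s_t(x)\sim P(\cdot\mid x)$ are independent over $t$ and $x$. Given learning rates $\eta_t\in[0,1]$, the algorithm computes
$$Q_t(x)=(1-\eta_t)Q_{t-1}(x)+\eta_t\big(r(x)+\gamma V_{t-1}(s_t(x))\big),\qquad V_t(s)=\max_aQ_t(s,a).\tag{1}$$
We assume $0\le Q_0\le H$, so that $0\le Q_t\le H$ for all $t$. Logarithms are natural, and $C$ denotes a universal constant that may change between lines.

## 3 Main results: exact sample complexity of synchronous Q-learning

### 3.1 The constant and the learning rates

**Lemma 1.** *Let $p(\xi)=\frac38+\xi-2\xi^2$. The problem*
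$$\omega'(\xi)=4\xi-\frac12+\frac{\xi\,p(\xi)}{\omega(\xi)}\quad(0<\xi\le\tfrac34),\qquad\omega(0+)=0,$$
*has a unique positive solution, and $\kappa:=\omega(3/4)$ lies in $(1.10,1.13)$.*

*The equation $y\dot y=\omega(\frac34-y)$ with $y(0)=0$ has a solution $y_\star$ on $[0,\infty)$ that increases to $3/4$. Define*
$$f_\star(u)=\exp\Big(-\int_0^u\frac{du'}{2y_\star(u')}\Big),\qquad\phi(y)=\omega(\tfrac34-y)+y(1-y).$$
*Then*
$$\int_0^\infty f_\star\,du=1,\qquad\frac12\int_0^\infty\frac{y_\star e^{-2u}}{f_\star^2}\,du=\kappa,\qquad\phi(y_\star(u))=\kappa e^{2u}f_\star(u)^3.\tag{2}$$

The proof is in Appendix B. Given $T$, set $u_0=\infty$ and define $u_1>\dots>u_T=0$ and the learning rates by
$$\int_{u_t}^\infty f_\star(u)\,du=\frac tT,\qquad\eta_t=\min\{1,\ H(u_{t-1}-u_t)\}.\tag{3}$$
These rates depend only on $\gamma$ and $T$.

### 3.2 Upper bound

**Theorem 1.** *Run (1) with the rates (3) on any finite MDP, from any $0\le Q_0\le H$. For $\tau\ge1$, let $\epsilon_\tau=\sqrt{\kappa H^3(H\log A+\tau)/T}$. Then every pair $x$ satisfies*
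$$\mathbb P\Big\{|Q_T(x)-Q^\star(x)|>\big(1+C(\epsilon_\tau/H)^{1/3}\big)\epsilon_\tau\Big\}\le2e^{-\tau}.\tag{4}$$
*Consequently, for $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, we have $\|Q_T-Q^\star\|_\infty\le\varepsilon$ with probability at least $1-\delta$ whenever*
$$T\ \ge\ \kappa\,\big(1+C(\varepsilon/H)^{1/3}\big)\,\frac{H^4\log A+H^3\log(3SA/\delta)}{\varepsilon^2}.\tag{5}$$

**Remark 1 (Rates that do not depend on $T$).** The same statement holds with $32/27$ in place of $\kappa$ for $\eta_1=1$ and $\eta_t=\min\{1,\frac43H\log\frac t{t-1}\}$, $t\ge2$. Appendix C proves both versions together.

### 3.3 A matching lower bound

Put $\varepsilon_\star=\sqrt{\kappa H^4\log A/T}$.

**Theorem 2.** *For every $\alpha\in(0,1)$ there is a constant $k_\alpha$ with the following property. Let $A\ge2$, $H\ge k_\alpha$, $T\ge k_\alpha H^2\log A$ and $Q_0=0$. There is an MDP with $A$ actions and at most $A^{k_\alpha}$ states such that:*

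*(i) every deterministic sequence of learning rates in $[0,1]^T$ gives*
$$\max_x\big|\mathbb E\,Q_T(x)-Q^\star(x)\big|\ge(1-\alpha)\varepsilon_\star;$$

*(ii) on the disjoint union of $T^2$ copies of this MDP, with probability at least $1-\alpha$,*
$$\inf_{\eta\in[0,1]^T}\|Q_T-Q^\star\|_\infty\ge(1-\alpha)\varepsilon_\star.$$

The infimum in (ii) is taken after the samples are drawn. Zero rates are allowed, so it also covers early stopping.

**Corollary 1.** *Let $Q_0=0$ and $H\to\infty$, with $A\ge2$ either fixed or varying.*

*(a) If $T/(H^2\log A)\to\infty$, then*
$$\inf_{\eta}\ \sup_{\mathcal M}\ \max_x\ \mathbb E\,|Q_T(x)-Q^\star(x)|^2=(\kappa+o(1))\frac{H^4\log A}{T}.$$
*The infimum is over deterministic rates, and the supremum is over all finite MDPs with $A$ actions.*

*(b) Let $T^\star$ be the least $T$ for which some learning-rate rule, possibly data-dependent, gives $\|Q_T-Q^\star\|_\infty\le\varepsilon$ with probability at least $1-\delta$ on every MDP with at most $S$ states and $A$ actions. Suppose that $\varepsilon=o(H)$, $\delta\le1/2$, and*
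$$\log(AH+H/\varepsilon)=o(\log S),\qquad\log(S/\delta)=o(H\log A).$$
*Then $T^\star=(\kappa+o(1))H^4\log A/\varepsilon^2$.*

For fixed $A$, $\varepsilon$ and $\delta$, part (b) applies whenever $\log H\ll\log S\ll H$.

*Proof.* By (4), $|Q_T(x)-Q^\star(x)|$ is stochastically dominated by $(1+C(\epsilon_\tau/H)^{1/3})\epsilon_\tau$, with $\tau-1$ a standard exponential variable. We have $\epsilon_\tau^2=\varepsilon_\star^2(1+\tau/(H\log A))$ and $\varepsilon_\star/H\to0$. This gives the upper bound in (a), and Theorem 2(i) gives the lower bound.

The upper bound in (b) is (5). For the lower bound, fix $\alpha<1/2$ and apply Theorem 2(ii) with $T=\lfloor(1-\alpha)^3\kappa H^4\log A/\varepsilon^2\rfloor$. Then $(1-\alpha)\varepsilon_\star>\varepsilon$, and eventually $A^{k_\alpha}T^2\le S$. Finally let $\alpha\to0$. ∎

## 4 Key analysis ideas

### 4.1 Notation and the origin of the constant

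Write $\Delta_t=Q_t-Q^\star$. Rescale the optimal values to $[-1,1]$ by
$$Y(x)=2Q^\star(x)/H-1,\qquad Y(s)=2V^\star(s)/H-1.$$

The following picture motivates the proofs but is not used in them. Unrolling (1) produces a trajectory of the MDP whose later transitions use earlier samples. Suppose transition number $uH$ meets learning rate $H/(Tf(u))$ and value variance $H\phi/2$. The maximum can then gain about $H\sqrt{\phi\log A/(Tf)}$ per transition, for a total bias of
$$H^2\sqrt{\frac{\log A}{T}}\int_0^\infty e^{-u}\sqrt{\phi/f}\;du.$$
The algorithm chooses the probability density $f$. The MDP chooses $\phi$, and bounded rewards force $\phi\le y(\dot y+1-y)$, where $y^2$ is the second moment of $Y$ along the trajectory. Lemma 1 describes the saddle point of this game, whose value is $\sqrt\kappa$.

### 4.2 Proof outline for Theorem 1

We bound the exponential moment of each entry by a quadratic function of $Y$. The concavity of this function pays for the sampling noise.

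**Lemma 2.** *Fix a sign $\pm$, and let $\theta=\eta_t/H$ and $0<\rho\le1/2$. Suppose that $\lambda,\lambda'>0$ and $\mathsf a,\mathsf b$ satisfy*
$$\frac1{\lambda'}\log\mathbb E\,e^{\pm\lambda'\Delta_{t-1}(x)}\le\mathsf a-\mathsf bY(x)^2\quad\text{for all }x,$$
$$(1-\theta)\lambda\le\lambda',\qquad\tfrac18e^{5\rho}\lambda\eta_tH^2\le\mathsf b\le\tfrac14\rho H.$$
*Then, for all $x$,*
$$\frac1\lambda\log\mathbb E\,e^{\pm\lambda\Delta_t(x)}\le(1-\theta)\mathsf a+\frac{\theta H\log A}{\lambda'}-\mathsf b\big[(1+\theta)Y(x)^2-2\theta|Y(x)|\big].$$

Appendix C proves this lemma and iterates it with coefficients built from $f_\star$.

### 4.3 Proof outline for Theorem 2

The hard MDP has two scales. A slow chain of *levels* realizes the variance profile $\phi$. Within each level, a tree converts that variance into bias with almost no loss.

**Lemma 3 (Levels).** *For every $\alpha\in(0,1)$ there exist a finite set $\mathcal Z$, a level $z_0\in\mathcal Z$, a time $\bar u$, vectors $v\in[\frac18,\frac78]^{\mathcal Z}$ and $r\in[0,1]^{\mathcal Z}$, and Markov generators $G^0,G^1$ on $\mathcal Z$ with*
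$$G^0v=v-r,\qquad G^1v=0,$$
*for which the following holds. Let $Z_u$ be the chain with generator $G^0+G^1$ started at $z_0$, and set*
$$q_z=\sum_{z'}G^1(z,z')(v_{z'}-v_z)^2,\qquad\chi(u)=\mathbb E\sqrt{2q_{Z_u}},\qquad g(u)=e^{-u}\chi(u).$$
*Then $\chi>0$ and $\big(\int_0^{\bar u}g^{2/3}\,du\big)^{3/2}\ge(1-\alpha)\sqrt\kappa$.*

**Construction of the hard instance.** Take a large integer $\ell$, and put $d=\ell^5$ and $h=\ell^4$. There are two absorbing states: a *sink* with reward $0$ and a *helper* with reward $1$. Each level $z$ has the following states.

- A **hub**. The action *wait* loops, and the action *go* leads to the gate. Both have reward $v_z$.
- A **gate**. The action *enter* has reward $v_z$ and leads to the root of the tree. The action *drain* has reward $1$, loops with probability $p_z=(1-\frac1{Hv_z})/\gamma$, and otherwise leads to the sink.
- A complete $A$-ary **tree** of depth $d$. At an internal node, each action has reward $r_z$ and leads to its own child.

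Put $v_z'=r_z+\gamma^{-d}(v_z-r_z)$. Each of the $A^d$ leaves has two actions.

- *Leave* has reward $v'_z$. It leads to a hub drawn from row $z$ of $I+(\gamma^{-d}-1)G^0$.
- *Stay* leads to hub $z'\ne z$ with probability $\frac d{hH}G^1(z,z')$, and otherwise loops. Its reward is $v_z'-\frac{\gamma d}h\sum_{z'\ne z}G^1(z,z')(v_{z'}-v'_z)$.

We duplicate actions where needed, so that every state has $A$ of them. Since $G^1v=0$, both leaf rewards equal $v_z+O(1/H)$. Hence all rewards and probabilities are valid for large $H$.

Let $V$ equal $0$ at the sink, $H$ at the helper, $Hv_z$ at the hub and gate, and $H(r_z+\gamma^{-k}(v_z-r_z))$ at depth $k$ of the tree. Substitution gives $r(s,a)+\gamma PV(s,a)=V(s)$ for every pair. Therefore $V=V^\star$, and **every action is optimal**.

**A walker that sees the samples.** Let a *clock* ring at iteration $t$ with probability $\eta_t$, independently of everything else. List its rings backwards as $T\ge t_1>\dots>t_N\ge1$.

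A walker starts at a pair $x^1$. At ring $k$ it moves from $x^k$ to the state $s^{k+1}=s_{t_k}(x^k)$ and chooses an action there, which gives $x^{k+1}$. The choice may use all the samples, independent randomness and $t_1,\dots,t_k$. It may not use the remaining rings. Define
$$w_k=\gamma\big(V^\star(s^{k+1})-PV^\star(x^k)\big).$$

**Lemma 4.** *If $Q_0=0$ and every action is optimal, then every such strategy satisfies*
$$\mathbb E\,\Delta_T(x^1)\ \ge\ \mathbb E\sum_{k=1}^N\gamma^{k-1}w_k-\mathbb E\big[\gamma^NV^\star(s^{N+1})\big].\tag{6}$$

*Proof.* Fix the samples. Recursion (1) is the dynamic program for maximizing the clock average of $\sum_{k\le N}\gamma^{k-1}r(x^k)$. So $Q_T(x^1)$ is at least this average under any strategy. Every action is optimal, so $r(x^k)=V^\star(s^k)-\gamma V^\star(s^{k+1})+w_k$. Summing over $k$ and taking expectations gives (6). ∎

Our walker repeatedly descends to the leaf with the most favourable samples and stays there for $h$ rings. Because $h\gg\sqrt d$, it can predict which range of iterations it will meet there. Because $h\ll d$, almost every ring is spent choosing among $A$ actions. Appendix D shows that this strategy collects a bias arbitrarily close to $\varepsilon_\star$.

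## 5 Concluding remarks

We have determined the leading term of the worst-case sample complexity of synchronous Q-learning and given learning rates that attain it. Sharpness is proved as $\gamma\to1$, for the last iterate, with one learning rate shared by all entries. We do not determine the exact constants for a fixed discount factor, for very small state spaces, or for the confidence term in (5).

## Appendix A. Two facts about maxima

**Fact 1** (Bernstein's maximal inequality; Boucheron et al., 2013, Corollary 2.6 and Theorem 2.10). Suppose each of $R$ variables is an average of $n$ independent centered terms, with variance at most $\sigma^2$ and absolute value at most $M$. Then their maximum has mean at most $\sigma\sqrt{2\log R/n}+M\log R/n$.

**Fact 2** (Kolmogorov's converse inequality; Ledoux and Talagrand, 1991, Lemma 8.1). For each $\alpha>0$ there are $b_\alpha,c_\alpha>0$ with the following property. Let $X$ have variance $\Sigma^2$ and be a sum of independent centered terms bounded by $M$. Then $\mathbb P\{X>b\Sigma\}\ge e^{-(1+\alpha)b^2/2}$ whenever $b_\alpha\le b\le c_\alpha\Sigma/M$.

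Let $\alpha<1/2$, and let $X_1,\dots,X_R$ be independent copies of $X$. If $R$ is large in terms of $\alpha$ and $\sqrt{2\log R}\le c_\alpha\Sigma/M$, then
$$\mathbb E\max_iX_i\ge(1-2\alpha)\,\Sigma\sqrt{2\log R}.\tag{7}$$
To see this, take $b=(1-\alpha)\sqrt{2\log R}$, so that $\pi:=\mathbb P\{X>b\Sigma\}\ge R^{\alpha-1}$. The maximum is always at least $-|X_1|$. Its mean is therefore at least $b\Sigma(1-(1-\pi)^R)-\Sigma(1-\pi)^{R-1}$, which gives (7).

## Appendix B. The constant (Lemma 1)

**Existence, uniqueness and size.** Since $p\ge0$ on $[0,\frac34]$, the right side of the equation is nonincreasing in $\omega>0$. The distance between two positive solutions therefore cannot grow, which proves uniqueness.

Substitute the trial function $\xi(a+c\xi)$. The left side minus the right side, multiplied by $a+c\xi$, equals
$$-0.015-0.22\xi+0.32\xi^2\le0\quad\text{for }(a,c)=(0.4,\,1.4),$$
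$$0.0114-0.04\xi+0.5\xi^2>0\quad\text{for }(a,c)=(0.42,\,1.5),$$
on $[0,\frac34]$. These trial functions are thus a subsolution and a supersolution. Start a solution on the subsolution at $\xi_0>0$, and take the monotone limit as $\xi_0\downarrow0$. This gives a solution with
$$0.4+1.4\xi\le\omega(\xi)/\xi\le0.42+1.5\xi.\tag{8}$$

Integrating the equation gives $\kappa=\frac34+\int_0^{3/4}\xi p/\omega\,d\xi$. For $b>0$,
$$\int_0^{3/4}\frac{p(\xi)}{\xi+b}\,d\xi=p(-b)\log\Big(1+\frac3{4b}\Big)+\frac3{16}+\frac{3b}2.$$
Using (8) with $b=0.28$ and $b=2/7$ gives $0.351<\kappa-\frac34<0.373$.

**The profile.** Define $y=y_\star(u)$ by $u=\int_0^yz\,dz/\omega(\frac34-z)$. By (8), $y_\star$ increases from $0$ to $3/4$ on $[0,\infty)$. Moreover $y_\star^2$ is Lipschitz, and $y_\star(u)\ge\min\{1,\sqrt u\}/C$.

With $\xi=\frac34-y$ we have $p(\xi)=2y(1-y)$, and the equation for $\omega$ becomes $\phi'(y)=-2\xi\phi/\omega$. Along $y_\star$, writing $f=f_\star$, we get
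$$\dot y=\frac\phi y-1+y,\qquad\frac{\dot\phi}\phi=2-\frac3{2y},\qquad\frac{\dot f}f=-\frac1{2y}.\tag{9}$$
Since $\phi(0)=\kappa$, this proves the third identity in (2). It also gives
$$\frac d{du}\frac{yf}\phi=-2\dot f-\frac{yf}\phi,\qquad\frac d{du}\frac{y^2f}\phi=2f-\frac{yf}\phi.$$
Both differentiated functions vanish at $0$ and $\infty$, because $\phi$ is bounded away from zero. The first equation gives $\int yf/\phi=2$, and the second then gives $\int f=1$. Finally, $ye^{-2u}/f^2=\kappa yf/\phi$, which proves the second identity in (2). ∎

## Appendix C. Upper bound for Q-learning (Theorem 1)

### C.1 Proof of Lemma 2

**Step 1: the maximum over actions.** We have
$$(V_{t-1}-V^\star)(s)=\max_a\Big\{\Delta_{t-1}(s,a)-\tfrac H2\big(Y(s)-Y(s,a)\big)\Big\}.$$
The map $y\mapsto Hy/2-\mathsf by^2$ is increasing on $[-1,1]$, and $Y(s,a)\le Y(s)$. Bounding a maximum of exponentials by their sum gives, for the plus sign,
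$$\frac1{\lambda'}\log\mathbb E\,e^{\pm\lambda'(V_{t-1}-V^\star)(s)}\le\mathsf a-\mathsf bY(s)^2+\frac{\log A}{\lambda'}.\tag{10}$$
For the minus sign, (10) follows from $(V^\star-V_{t-1})(s)\le-\Delta_{t-1}(s,a^\star)$, where $a^\star$ is an optimal action.

**Step 2: conditioning on the new sample.** Write $\eta=\eta_t$, $s'=s_t(x)$, $Y'=Y(s')$ and $\bar Y=\mathbb EY'$. Then
$$\Delta_t(x)=(1-\eta)\Delta_{t-1}(x)+\eta\gamma(V_{t-1}-V^\star)(s')+\eta\gamma\tfrac H2(Y'-\bar Y).$$
Condition on $s'$, which is independent of $Q_{t-1}$. Apply Hölder's inequality with weights $(1-\eta)\lambda/\lambda'$ and $\eta\gamma\lambda/\lambda'$, whose sum is at most one. Together with (10), this gives
$$\frac1\lambda\log\mathbb Ee^{\pm\lambda\Delta_t(x)}\le(1-\theta)\mathsf a+\frac{\eta\log A}{\lambda'}-(1-\eta)\mathsf bY(x)^2+\frac1\lambda\log\mathbb Ee^{X},\tag{11}$$
where $X=\lambda\eta\gamma\big[\pm\frac H2(Y'-\bar Y)-\mathsf bY'^2\big]$.

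**Step 3: absorbing the noise.** The bracket in $X$ is a $\frac H2(1+\rho)$-Lipschitz function of $Y'$. Hence $|X-\mathbb EX|\le\lambda\eta H(1+\rho)\le3\rho$, and
$$\log\mathbb Ee^{X-\mathbb EX}\le\tfrac12e^{3\rho}\operatorname{Var}X\le\tfrac18e^{5\rho}(\lambda\eta\gamma H)^2\operatorname{Var}Y'\le\lambda\eta\gamma\mathsf b\operatorname{Var}Y'.$$
Since $\mathbb EX=-\lambda\eta\gamma\mathsf b(\bar Y^2+\operatorname{Var}Y')$, the last term of (11) is at most $-\eta\gamma\mathsf b\bar Y^2$.

Write $Y=Y(x)$. The Bellman equation reads $\gamma(\bar Y-Y)=(Y-(2r(x)-1))/H$. Therefore
$$\gamma\bar Y^2\ge\gamma Y^2+2\gamma Y(\bar Y-Y)\ge\gamma Y^2+2(Y^2-|Y|)/H.$$
Substituting into (11) proves the lemma. ∎

### C.2 Proof of Theorem 1 and Remark 1

Let $(y,f,K)$ be either $(y_\star,f_\star,\kappa)$ or $(\frac23,\frac34e^{-3u/4},\frac{32}{27})$. With the second choice, (3) gives the rates in Remark 1. In both cases $f$ is a decreasing probability density, $f(0)\le1$ and $\dot f=-f/(2y)$.

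Put $B(u)=e^{-u}f(u)^{-2}$. Then $\dot B/B=1/y-1$. The properties of $y$ give
$$e^{u/3}\le B(u)\le Ce^{u/2},\qquad\frac1f\le B^2,\qquad\int_0^\infty e^{-u}yB\,du=2K.\tag{12}$$

Let $\epsilon=\sqrt{KH^3(H\log A+\tau)/T}$ and $\rho=(\epsilon/H)^{1/3}$. We may assume $\rho\le1/2$, since otherwise (4) follows from $|\Delta_T|\le H$. Note that $T\ge H\rho^{-6}$.

**Step 1: the starting time.** Define $u^\circ$ by $B(u^\circ)=\rho^{-2}$, and let $t_0$ be the first $t$ with $u_t\le u^\circ$. For $t>t_0$,
$$\theta_t:=u_{t-1}-u_t\le\frac1{Tf(u_{t-1})}\le\frac{\rho^{-4}}T\le\frac{\rho^2}H.\tag{13}$$
In particular, $\eta_t=H\theta_t$. The same estimate gives $u^\circ-u_{t_0}\le\rho^2$, so $e^{-u_{t_0}}\le C\rho^4$ by (12).

**Step 2: the induction.** Set
$$\beta=\frac\epsilon{4K},\qquad\Lambda=\frac{8e^{-6\rho}T\beta}{H^3},\qquad\mathsf b_t=\beta B(u_t),\qquad\lambda_t=\frac{\Lambda e^{-u_t}}{f(u_t)}.$$
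For $t\ge t_0$ we have $\mathsf b_t\le\rho H/4$. For $t>t_0$, monotonicity of $f$ gives $(1-\theta_t)\lambda_t\le\lambda_{t-1}$, and (13) gives
$$\tfrac18e^{5\rho}\lambda_t\eta_tH^2\le\frac{\beta e^{-\rho-u_t}}{f(u_t)f(u_{t-1})}\le\mathsf b_{t-1}.$$

We claim that, for $t\ge t_0$ and all $x$,
$$\frac1{\lambda_t}\log\mathbb Ee^{\pm\lambda_t\Delta_t(x)}\le\mathsf a_t-\mathsf b_tY(x)^2,$$
where $\mathsf a_{t_0}=2H$ and
$$\mathsf a_t=e^{-\theta_t}\mathsf a_{t-1}+\frac{\theta_tH\log A}{\lambda_{t-1}}+\theta_t\,y(u_{t-1})\frac{\mathsf b_{t-1}^2}{\mathsf b_t}.\tag{14}$$
The claim holds at $t_0$ because $|\Delta_{t_0}|\le H$. Since $B$ and $y$ are nondecreasing,
$$(1+\theta_t)\mathsf b_{t-1}-\mathsf b_t=\theta_t\mathsf b_{t-1}+\beta\int_{u_t}^{u_{t-1}}B\Big(\frac1y-1\Big)du\ge\frac{\theta_t\mathsf b_t}{y(u_{t-1})}.$$
Completing the square then gives
$$\big(\mathsf b_t-(1+\theta_t)\mathsf b_{t-1}\big)Y^2+2\theta_t\mathsf b_{t-1}|Y|\le\theta_t\,y(u_{t-1})\,\mathsf b_{t-1}^2/\mathsf b_t.$$
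Lemma 2 now yields the induction step.

**Step 3: solving the recursion.** In $\mathsf a_T$, the terms added at time $t$ have weight $e^{-u_t}$. There are three contributions.

- The initial value contributes at most $CH\rho^4=C\rho\epsilon$.
- By (13), $e^{-u_t}\theta_t/\lambda_{t-1}\le e^{\theta_t}/(T\Lambda)$. So the second terms of (14) contribute at most $(1+C\rho)H\log A/\Lambda$.
- We have $\mathsf b_{t-1}/\mathsf b_t\le\exp\int_0^{\theta_t}du/y\le1+C\rho$. Also $y(u_{t-1})\le y(u)+C\rho$ on $[u_t,u_{t-1}]$, because $y^2$ is Lipschitz. By (12), the third terms contribute at most $(1+C\rho)2K\beta$.

Since $\lambda_T\ge\Lambda$,
$$\mathsf a_T+\frac\tau{\lambda_T}\le C\rho\epsilon+(1+C\rho)\Big[\frac{H^3(H\log A+\tau)}{8T\beta}+2K\beta\Big].$$
Each term in the bracket equals $\epsilon/2$. Markov's inequality for both signs proves (4). Taking $\tau=\log(3SA/\delta)$ and a union bound proves the guarantee (5). ∎

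## Appendix D. Lower bound for Q-learning (Theorem 2)

### D.1 Proof of Lemma 3

Choose $\underline u>0$ and $\bar u$ with $\int_{\underline u}^{\underline u+\bar u}f_\star>(1-\alpha)^{2/3}$, and let $z_0=y_\star(\underline u)$. Choose a compact interval $I\subset(0,\frac34)$ whose interior contains $y_\star([\underline u,\underline u+\bar u])$. For a small mesh $\varsigma>0$, set
$$\mathcal Z=\{z:|z|\in I\cap(z_0+\varsigma\mathbb Z)\},\qquad v_z=(1+z)/2.$$
Levels with the smallest or largest $|z|$ are absorbing and have $r_z=v_z$. At any other level, put $y=|z|$ and $r_z=\mathbf 1\{z>0\}$, and use the following rates.

- $G^1$ flips the sign of $z$ at rate $\phi(y)/(2y^2)$, and increases $|z|$ by $\varsigma$ at rate $\phi(y)/(y\varsigma)$.
- $G^0$ decreases $|z|$ by $\varsigma$ at rate $(1-y)/\varsigma$.

Then $G^1v=0$ and $G^0v=v-r$. At nonabsorbing levels, the flips alone give $2q_z\ge\phi(|z|)$. In particular $\chi>0$.

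Before absorption, $|Z_u|$ has drift $\phi(y)/y-1+y$, which is Lipschitz on $I$. Its martingale part has variance $O(\varsigma)$ on $[0,\bar u]$. By (9), Doob's inequality and Gronwall's lemma, $|Z_u|$ converges to $y_\star(\underline u+u)$ uniformly on $[0,\bar u]$, in probability, as $\varsigma\to0$. Fatou's lemma and (2) give
$$\liminf_{\varsigma\to0}\int_0^{\bar u}g^{2/3}\ge\int_0^{\bar u}e^{-2u/3}\phi(y_\star(\underline u+u))^{1/3}du\ge\kappa^{1/3}\int_{\underline u}^{\underline u+\bar u}f_\star.$$
Any sufficiently small $\varsigma$ therefore works. ∎

### D.2 Proof of part (i)

Fix $\alpha<1/10$ and the chain from Lemma 3, and then fix $\ell$ large. We work in the limit $H\to\infty$ and $T/(H^2\log A)\to\infty$, so $\varepsilon_\star/H\to0$. The symbols $O$ and $o$ may depend on the fixed objects. They are uniform in $A$, the learning rates and the clock. The MDP has at most $A^{O(1)}$ states.

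**Step 1: removing slow learning rates.** Let $m=\sum_t\eta_t$. The helper has deterministic error
$$H\prod_t(1-\eta_t/H)\ge He^{-m/(H-1)}.$$
If this error is at least $\varepsilon_\star$, we are done. So assume
$$e^{-m/(H-1)}\le\varepsilon_\star/H,\tag{15}$$
which implies $m/H\to\infty$. We show that $\mathbb E\Delta_T(x^1)\ge(1-6\alpha)\varepsilon_\star$, where $x^1$ is the action *wait* at hub $z_0$.

**Step 2: blocks and windows.** The *age* of iteration $t$ is $\sum_{i>t}\eta_i$. Put $D=d+h+\ell^3$ and $J=\lfloor\bar uH/D\rfloor$. For an offset $\nu\in[0,D)$ and $0\le j<J$, *block* $j$ consists of the iterations with age in $[\nu+jD,\nu+(j+1)D)$. Its *window* consists of those with age in the last $h+2\ell^3$ units of this interval.

By averaging, we can choose $\nu$ so that the windows contain at most $T(h+2\ell^3)/D$ iterations in total. Let $n_j$ be the number of iterations in window $j$, plus $\lceil T\ell^3/(DJ)\rceil$. Then
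$$\sum_jn_j\le\frac{T(h+4\ell^3)}D,\qquad\iota_j:=\frac{d\log A}{n_j}=O\Big(\frac{H\log A}T\Big)=o(1/H).\tag{16}$$

Call a block *good* if it has at most $d$ rings before its window and at least $d+h+4$ rings in total. The number of rings in an age interval of length $L$ has mean within $1$ of $L$, and variance at most $L+1$. By Chebyshev's inequality, each block is good with probability at least $1-C/\ell$.

**Step 3: the strategy.** A block *launches a cycle* if it contains a ring and none of its rings belongs to an earlier cycle. The cycle consists of $d+h+4$ consecutive rings, beginning with the first ring of the block, or fewer if the clock runs out. Thus the cycles depend only on the clock. If blocks $j-1$ and $j$ are good, then block $j$ launches a cycle, and so does block $0$ if it is good.

During a cycle, the walker executes *wait*, *go*, *enter*, then $d$ tree actions, then $h$ *stay* actions, then *leave*. If a *stay* sends it to a hub, it waits there for the rest of the cycle. It also waits between cycles. At the first ring after all blocks and cycles it heads for the gate, and it then drains.

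In a cycle launched by block $j$ at level $z$, the walker selects its leaf as follows. The *outcome* of a *stay* sample is either "loop" or the level of the hub reached. An outcome $\zeta$ determines the noise $w(\zeta)$. This noise is centered, is bounded by $H$, and has variance
$$\sigma_z^2=(1+o(1))\,dHq_z/h.$$
For each leaf, list its *stay* outcomes in window $j$, and pad the list to length $n_j$ with independent outcomes of the same law. Select the leaf whose list has the largest sum of $w$, breaking ties by leaf index. This strategy is admissible in Lemma 4.

**Step 4: one cycle.** Condition on the clock and on the walker's history before a cycle launched by block $j$ at level $z$. The samples used or inspected in this cycle are independent of that history. The selected list is exchangeable.

Let $\zeta_1,\dots,\zeta_h$ be the outcomes at the selected leaf at the rings reserved for *stay*, whether or not the walker is still there. Those in the window are distinct entries of the selected list. The others are fresh independent outcomes. If the block is good, all $h$ lie in the window.

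Let $F$ be a function of $h$ outcomes. Suppose that it has mean zero and variance $\sigma_F^2$ when the outcomes are i.i.d. Then
$$|\mathbb EF(\zeta_1,\dots,\zeta_h)|=O\big(\sigma_F\sqrt{\iota_j}+\|F\|_\infty\iota_j\big).\tag{17}$$
To prove this, first average out the fresh outcomes, which increases neither $\sigma_F$ nor $\|F\|_\infty$. Then form $\lfloor n_j/h\rfloor$ disjoint groups of entries in each list. By exchangeability, $\mathbb EF$ equals the expected average of $F$ over the groups of the selected list. This average is at most the maximum of the corresponding averages over all $A^d$ lists. Fact 1, applied to $F$ and $-F$, gives (17).

*The change of level.* With i.i.d. outcomes, the probability that there is an exit and that the first one leads to $z'$ is $\frac dHG^1(z,z')+O(H^{-2})$. By (17) and (16), selection changes this by $O(\sqrt{\iota_j/H}+\iota_j)=o(1/H)$. Including *leave*, a complete cycle has transition matrix
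$$I+\frac dH(G^0+G^1)+o(1/H).$$
So, given the clock, the law of the level after $L\le J$ cycles is within $o(1)$ of the law of $Z_{Ld/H}$.

*The collected noise.* Discounted from the first *stay*, the noise collected at the leaf is
$$\sum_{i=1}^h\gamma^{i-1}w(\zeta_i)-F,\qquad F=\sum_{i=1}^h\gamma^{i-1}w(\zeta_i)\,\mathbf 1\{\text{some }\zeta_{i'}\text{ with }i'<i\text{ is an exit}\}.$$
With i.i.d. outcomes, $F$ is centered. It has variance $O(1)$, because an exit has probability $O(1/H)$ and $\sigma_z^2=O(H)$. Also $\|F\|_\infty=O(H)$. Hence (17) gives
$$|\mathbb EF|=O(\sqrt{\iota_j}+H\iota_j)=o(\sqrt{H\iota_j}).$$

A fresh outcome has $\mathbb Ew(\zeta_i)=0$. For an outcome in the window, $\mathbb Ew(\zeta_i)$ is the expected largest list sum divided by $n_j$. By (7), this is at least $(1-2\alpha)\sigma_z\sqrt{2\iota_j}$. Indeed, if $q_z>0$ then (7) applies because $d$ is large and $H\sqrt{\iota_j}/\sigma_z\to0$. If $q_z=0$, the noise vanishes.

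The expected noise collected at the leaf is therefore at least
$$\sqrt{dhH\iota_j}\,\Big[(1-2\alpha)\sqrt{2q_z}\;\mathbf 1\{\text{block }j\text{ is good}\}-o(1)\Big].\tag{18}$$
The same argument with fewer outcomes covers a cycle cut short by the clock, whose block is not good.

All other terms $w_k$ in (6) have mean zero. They come from deterministic transitions, or from *leave* and *drain* samples, which the walker never inspects in advance.

**Step 5: summing over blocks.** Let $L_j$ be the number of cycles launched before block $j$. Let $N_j$ be the number of rings up to the end of block $j$. The difference $j-L_j$ is at most twice the number of earlier bad blocks. Hence
$$\mathbb E\Big|\frac{L_jd}H-\frac{jD}H\Big|\le\frac{C\bar u}\ell,\qquad\mathbb E|N_j-jD|=O(\sqrt H).$$

If block $j$ is good and launches a cycle, the discount at its first *stay* is at least $\gamma^{N_j}$. This event has probability at least $1-C/\ell$. Given the clock, the mean of $\sqrt{2q_z}$ at the start of the cycle is $\chi(L_jd/H)+o(1)$.

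On $[0,\bar u]$, the function $\chi$ is Lipschitz and bounded away from zero, and it does not depend on $\ell$. So for large $\ell$, (18) shows that block $j$ contributes at least
$$(1-3\alpha)\,g_j\sqrt{dhH\iota_j},\qquad g_j:=g(jD/H),$$
to the first term of (6).

Hölder's inequality gives $\sum_jg_jn_j^{-1/2}\ge(\sum_jg_j^{2/3})^{3/2}(\sum_jn_j)^{-1/2}$. Using (16) and a Riemann sum, we obtain
$$\mathbb E\sum_k\gamma^{k-1}w_k\ge(1-3\alpha)\,\frac dD\sqrt{\frac h{h+4\ell^3}}\;H^2\sqrt{\frac{\log A}T}\,\Big[\Big(\int_0^{\bar u}g^{2/3}\Big)^{3/2}-o(1)\Big].$$
For large $\ell$, Lemma 3 shows that this is at least $(1-5\alpha-o(1))\varepsilon_\star$.

**Step 6: the initialization term.** Let $N'$ be the number of rings after the last block. The walker is draining after at most $d+h+6$ of them. Since $\gamma p_z\le1-\frac8{7H}$,
$$\mathbb E\big[\gamma^NV^\star(s^{N+1})\big]\le H\,\mathbb E\Big(1-\frac8{7H}\Big)^{N'-d-h-6}=O\big(He^{-8m/(7H)}\big).$$
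Here we used that the learning rates beyond the last block sum to $m-O(H)$. By (15), this bound is $O(H(\varepsilon_\star/H)^{8\gamma/7})=o(\varepsilon_\star)$. Lemma 4 now gives $\mathbb E\Delta_T(x^1)\ge(1-6\alpha)\varepsilon_\star$.

### D.3 Proof of part (ii)

Fix a deterministic sequence of rates. By Section D.2, either the helper has error at least $\varepsilon_\star$, or $\mathbb E\Delta_T(x^1)\ge(1-6\alpha)\varepsilon_\star$. In the second case, $\Delta_T\le H$ implies
$$\mathbb P\{\Delta_T(x^1)\ge(1-7\alpha)\varepsilon_\star\}\ge\alpha\varepsilon_\star/H\ge\alpha T^{-1/2}.$$
The $T^2$ copies are independent. So in either case, $\|\Delta_T\|_\infty<(1-7\alpha)\varepsilon_\star$ has probability at most $\exp(-\alpha T^{3/2})$.

Take a union bound over the $(T^2+1)^T$ sequences whose entries are multiples of $T^{-2}$. With probability $1-o(1)$, all of them have error at least $(1-7\alpha)\varepsilon_\star$.

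Each update (1) is nonexpansive in $Q_{t-1}$ and $H$-Lipschitz in $\eta_t$. Rounding an arbitrary sequence to this grid therefore changes $Q_T$ by at most $H/T=o(\varepsilon_\star)$. Thus, with probability $1-o(1)$, every sequence has error at least $(1-8\alpha)\varepsilon_\star$. Replacing $\alpha$ by $\alpha/10$ throughout completes the proof of Theorem 2. ∎
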